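\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\hse}{\widehat{\mathrm{se}}}
\newcommand{\tse}{\widetilde{\mathrm{se}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Uniform Chi-Square Inference up to the Unit Root for Driftless Signed Matrix Integer-Valued Autoregressive Models}
\author{Claude}
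\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Signed thinning allows an integer-valued time series to be highly persistent without drifting. The estimation theory of the signed matrix model Z-MINAR(1) assumes a fixed value of $\rho=\rho(A)\rho(B)<1$, and chi-square inference usually fails as an autoregressive root approaches one. This paper shows that, after weighting, it does not fail here. For fixed dimensions, positive coefficients, a fixed initial value and a bounded mean parameter, the Wald statistics for $(A,B)$, for their entries, for $\rho$ and for the Kronecker structure have their usual chi-square limits, uniformly on compact parameter sets that include $\rho=1$. The estimator of $\rho$ is nevertheless not asymptotically normal near the boundary, where its optimal rate is $T/\log T$. At $\rho=1$ the unstructured estimator satisfies $T(1-\hat\rho)/(2\log T)\Rightarrow\chi^2_1$. The reason is that a sample of fixed length behaves like a Brownian motion stopped at a first passage time. The resulting unit root test has an explicit power function and is asymptotically uniformly most powerful among tests valid for the unstructured driftless binomial null. The limit theory for the unstructured estimator also covers negative coefficients and general nondegenerate counting laws with all moments, provided that one simple root dominates.

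\medskip
\noindent\textbf{Keywords:} Signed thinning; Unit root; Uniform inference; Inverse Gaussian distribution; Weighted projection estimation

\section{Introduction}

Integer-valued time series are commonly modelled by thinning, which replaces multiplication by a random sum. The binomial operator of Steutel and van Harn \cite{SvH} led to the INAR(1) process \cite{AA} and to its multivariate version \cite{Latour}. Signed thinning \cite{KT} admits negative observations, such as changes in counts or net flows.

Cui and Hu \cite{CH} recently combined signed thinning with the bilinear structure of matrix autoregression \cite{CXY}. In their Z-MINAR(1) model the coefficient matrix is $B\otimes A$, and $A$ and $B$ are estimated by projecting the least squares estimate onto the Kronecker products. Their normal limit theory concerns a fixed parameter with $\rho=\rho(A)\rho(B)<1$, and they propose differencing nonstationary data. Two questions precede any use of such a model. How should one decide whether $\rho<1$? Can the confidence intervals be trusted when the answer is unclear?

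Earlier work suggests that both questions are difficult. In Gaussian autoregression, the usual intervals are not uniformly valid near a unit root \cite{Mik}, and no asymptotically uniformly most powerful unit root test exists \cite{ERS}. Standard critical values can be restored by sampling sequentially \cite{LS}, or by downweighting informative observations \cite{SS,HLPW}. For critical branching processes with immigration, Wei and Winnicki \cite{WW} found limits that are functionals of a square-root diffusion. Anne et al.\ \cite{ALYZ} showed that the local-to-unity least squares limit for nonnegative affine processes depends on a localizing parameter that cannot be estimated consistently. The tractable count models have different dynamics. In scalar binomial INAR(1), the thinning variance vanishes at the unit root, which gives a Poisson limit experiment and an efficient test \cite{DAW}. In softplus models, a negative intercept makes the unit root stationary and gives $\sqrt T$ normal limits \cite{LZ}.

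Signed thinning has a further regime. Its innovations can have mean zero without being degenerate, so $\rho$ can approach one while the mean stays bounded and the conditional variance remains proportional to the level. This paper answers both questions in that regime, for fixed dimension and a simple dominant root.
\begin{enumerate}
\item Weighted least squares and a weighted Kronecker projection give Wald statistics with chi-square limits, uniformly over compact parameter sets that include $\rho=1$ (Theorem \ref{th:chi}). No tuning sequence, pretest or simulated critical value is needed.
\item Near the boundary, the studentized estimator of $\rho$ has an explicit skewed limit. At $\rho=1$ the unstructured Dickey--Fuller statistic is asymptotically minus the absolute value of a standard normal variable (Theorem \ref{th:law}).
\item For binomial thinning, the rate of this estimator is optimal, and the associated test is asymptotically uniformly most powerful for the unstructured null (Theorem \ref{th:ump}).
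\end{enumerate}

The mechanism is as follows. The absolute value of the dominant component satisfies a discrete Tanaka formula. Near a driftless unit root the process spends about the same time in each dyadic range of levels. This makes its local time at zero asymptotically \emph{deterministic}, although the information in the sample remains random. On the information scale, the score is therefore a Brownian motion observed until it first hits a fixed line. The squared studentized value at that time is exactly $\chi^2_1$, whatever the slope of the line.

The last fact is Shuster's identity for the inverse Gaussian law \cite{Shuster}. Logarithmic scales are known for scalar critical branching with immigration only at zero \cite{Foster} or with centred migration \cite{NH}. Time-changed Brownian motion underlies the diffusion asymptotics of Kim and Park \cite{KP}, and Lu \cite{Lu} finds a different stopped Brownian limit for an intercept estimator at the boundary between recurrence and transience. To our knowledge, the first passage structure at a fixed sample size and the three results above are new.

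Section 2 describes the model and Section 3 the estimators. Section 4 states the theorems, Section 5 evaluates the limits numerically, and Section 6 concludes. All proofs are in the Appendix.

\section{The Model}

\subsection{Definitions}

\begin{definition}
A signed thinning autoregression on $\mathbb Z^d$ starts from a fixed $x_0$ and satisfies
\begin{equation}\label{model}
x_{t+1}=\sum_{j=1}^d\sign(x_{t,j})\sum_{k=1}^{|x_{t,j}|}\xi_{t+1,j,k}+\varepsilon_{t+1}.
\end{equation}
All the $\mathbb Z^d$-valued vectors $\xi_{t,j,k}$ and $\varepsilon_t$ are independent. The law of $\xi_{t,j,k}$ depends only on $j$. Its mean is the $j$th column of $\Phi=(\phi_{ij})$ and its covariance is $V_j$. The $\varepsilon_t$ are identically distributed with mean $c$ and covariance $\Sigma_E$.
\end{definition}

We write $\rho=\rho(\Phi)$ for the spectral radius. The extended Poisson law $\text{E-Po}(p,\nu)$ is that of a Poisson$(\nu)$ variable times an independent sign which is positive with probability $p$.

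\subsection{Model}

\begin{definition}
For $d\ge2$, the binomial class $\cP$ consists of the parameters $\theta=(\Phi,\mu,\nu)$ with
\[
0<\phi_{ij}<1,\qquad \rho(\Phi)\le1,\qquad \nu_i>|c_i|,\quad\text{where } c=(I-\Phi)\mu .
\]
The coordinates of $\xi_{t,j,k}$ are independent Bernoulli$(\phi_{ij})$ variables. Those of $\varepsilon_t$ are independent $\text{\rm E-Po}(p_i,\nu_i)$ variables with $p_i=(1+c_i/\nu_i)/2$. The subclass $\cP_\otimes$ has $d=mn$ with $m,n\ge2$ and $\Phi=B\otimes A$, where $A\in\mathbb R_{>0}^{m\times m}$, $B\in\mathbb R_{>0}^{n\times n}$ and $\|A\|_F=1$.
\end{definition}

With $x_t=\vect(X_t)$, the class $\cP_\otimes$ describes the Z-MINAR(1) model $X_t=A\circledast_sX_{t-1}\circledast_sB^\top+E_t$ of \cite{CH}. When $\rho<1$, the vector $\mu$ is the stationary mean and every intercept has the form $(I-\Phi)\mu$. Keeping $\mu$ bounded as $\rho\to1$ excludes a linear trend at the unit root. The intercept is usually parametrized in this way in the theory of uniform inference \cite{Mik}.

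\subsection{Probabilistic Properties}

Let $\E_t$ and $\Cov_t$ be conditional on everything generated up to time $t$. Then $x_{t+1}=\Phi x_t+c+U_{t+1}$ with $\E_tU_{t+1}=0$. By independence and Rosenthal's inequality,
\begin{equation}\label{mom}
\Cov_tU_{t+1}=\sum_j|x_{t,j}|V_j+\Sigma_E,\qquad \E_t|U_{t+1}|^p\le C_p(1+|x_t|)^{p/2},
\end{equation}
when the laws in \eqref{model} have moments of all orders.

\begin{proposition}\label{pr:rec}
For $\theta\in\cP$, the chain is positive recurrent if $\rho<1$ and null recurrent if $\rho=1$.
\end{proposition}

\section{Parameter Estimation}

The data are $x_0,\dots,x_T$. Unlabelled sums run over $0\le t<T$.

\subsection{Weighted Conditional Least Squares Estimation}

Following \cite{WW}, put $w_t=(1+|x_t|_1)^{-1}$. With $z_t=(x_t^\top,1)^\top$ and $G=\sum w_tz_tz_t^\top$, define
\[
[\hat\Phi,\hat c]=\Big(\sum w_tx_{t+1}z_t^\top\Big)G^{-1},\qquad \hat U_{t+1}=x_{t+1}-\hat\Phi x_t-\hat c,\qquad\hat\rho=\rho(\hat\Phi).
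\]
Let $\hat\Omega$ be the upper left $d^2\times d^2$ block of the sandwich matrix
\[
(G^{-1}\otimes I)\Big(\sum w_t^2\,z_tz_t^\top\otimes\hat U_{t+1}\hat U_{t+1}^\top\Big)(G^{-1}\otimes I).
\]
The Wald norm of a $d\times d$ matrix $\Delta$ is given by $\|\Delta\|_T^2=\vect(\Delta)^\top\hat\Omega^{-1}\vect(\Delta)$.

\subsection{Weighted Projection Estimation}

Let $\mathcal K$ be the set of all real Kronecker products $B\otimes A$. After rearrangement of entries it is the set of $m^2\times n^2$ matrices of rank at most one. Thus it is closed, and away from zero it is a smooth manifold of dimension $q_0=m^2+n^2-1$. We replace the Frobenius projection of \cite{CH,CXY} by
\[
\tilde\Phi=\tilde B\otimes\tilde A\in\arg\min_{M\in\mathcal K}\|\hat\Phi-M\|_T .
\]
The factor $\tilde A$ is normalized to have Frobenius norm one and a nonnegative sum of entries. For a smooth scalar function $g$, the delta-method standard errors are
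\begin{align*}
\hse(g)&=\max\{dg_{\hat\Phi}(\Delta):\|\Delta\|_T\le1\},\\
\tse(g)&=\max\{dg_{\tilde\Phi}(\Delta):\|\Delta\|_T\le1,\ \Delta\text{ tangent to $\mathcal K$ at }\tilde\Phi\}.
\end{align*}
A statistic that is undefined is set to zero. The proofs show that this has probability tending to zero uniformly.

\section{Theory}

\subsection{Regularity Conditions}

Let a compact metric space $\Theta$ index the laws in \eqref{model}, with $d$ and $x_0$ fixed.

\begin{Assumption}[Distributions]\label{as1}
The probability mass functions are continuous in $\theta$, and moments of each order are bounded on $\Theta$. Each $V_j$ is positive definite, and $\varepsilon_t$ has support $\mathbb Z^d$.
\end{Assumption}

\begin{Assumption}[Dominant Root]\label{as2}
The matrix $\Phi$ has an algebraically simple real eigenvalue $\lambda$ with $|\lambda|=\rho\in(0,1]$. All other eigenvalues have smaller modulus.
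\end{Assumption}

\begin{Assumption}[No Drift]\label{as3}
We have $c=(I-\Phi)\mu$ with $\mu$ bounded on $\Theta$.
\end{Assumption}

By the Perron--Frobenius theorem, every compact subset of $\cP$ satisfies these assumptions. They also allow negative coefficients and the root $\lambda=-1$.

\subsection{Asymptotic Properties of the Estimators}

Uniform convergence below means that the distribution functions converge uniformly in both their argument and $\theta\in\Theta$.

\begin{theorem}[Uniform Chi-Square Limits]\label{th:chi}
\textup{(a)} Under Assumptions \ref{as1}--\ref{as3}, uniformly on $\Theta$,
\[
\|\hat\Phi-\Phi\|_T^2\Rightarrow\chi^2_{d^2},\qquad \Big(\frac{\hat\rho-\rho}{\hse(\rho)}\Big)^2\Rightarrow\chi^2_1 .
\]
\textup{(b)} Let $\Theta$ be a compact subset of $\cP_\otimes$. Let $g$ be $\rho(A)\rho(B)$, an entry of $A$, or an entry of $B$. Uniformly on $\Theta$,
\[
\|\tilde\Phi-\Phi\|_T^2\Rightarrow\chi^2_{q_0},\qquad
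\|\hat\Phi-\tilde\Phi\|_T^2\Rightarrow\chi^2_{d^2-q_0},\qquad
\Big(\frac{g(\tilde\Phi)-g(\Phi)}{\tse(g)}\Big)^2\Rightarrow\chi^2_1 .
\]
\end{theorem}

In particular, the interval $g(\tilde\Phi)\pm1.96\,\tse(g)$ has its nominal coverage uniformly up to and including the unit root. The next theorem shows that this is not a consequence of asymptotic normality. Put
\begin{equation}\label{scales}
h_T=\frac{(1-\rho)T}{2\log T},\qquad K=\min\Big\{\frac T{\log T},\frac1{1-\rho}\Big\},\qquad N=\frac T{\log K}.
\end{equation}
For $0\le h<\infty$, let $\tau_h$ be the time at which standard Brownian motion with drift $h$ first reaches $1$. Its density and Laplace transform are
\begin{equation}\label{IG}
f_h(s)=(2\pi s^3)^{-1/2}e^{-(1-hs)^2/(2s)},\qquad \E e^{-(\beta h+\beta^2/2)\tau_h}=e^{-\beta}\quad(\beta\ge0).
\end{equation}
Write $\varphi$ and $F_{\mathcal N}$ for the standard normal density and distribution function. The notation $X\asymp_pb$ means that $X/b$ and $b/X$ are both $O_p(1)$.

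\begin{theorem}[Limit Law Near the Boundary]\label{th:law}
Under Assumptions \ref{as1}--\ref{as3}, let $\theta_T\in\Theta$ satisfy $\rho\to1$ and $h_T\to h\in[0,\infty]$. Then $\hse(\rho)\asymp_p(NK)^{-1/2}$ and $(\hat\rho-\rho)/\hse(\rho)\Rightarrow t_h$, where $t_h$ has density
\begin{equation}\label{skew}
\varphi(x)\Big(1-\frac{x}{\sqrt{x^2+4h}}\Big),
\end{equation}
read as $\varphi(x)$ when $h=\infty$. If $h<\infty$, then
\[
\frac{T(1-\hat\rho)}{2\log T}\Rightarrow\frac1{\tau_h},\qquad \frac{\hat\rho-1}{\hse(\rho)}\Rightarrow-\frac1{\sqrt{\tau_h}} .
\]
For $h=0$ these two limits are $\chi^2_1$ and $-|\mathcal N(0,1)|$.
\end{theorem}

\subsection{Optimality}

Fix $\alpha\in(0,1)$ and define $z_*$ by $2F_{\mathcal N}(-z_*)=\alpha$. Let $\psi_T^*$ be the test that rejects $\rho=1$ when $(\hat\rho-1)/\hse(\rho)<-z_*$. Put
\[
\pi_\alpha(h)=P(\tau_h<z_*^{-2})=F_{\mathcal N}(h/z_*-z_*)+e^{2h}F_{\mathcal N}(-h/z_*-z_*).
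\]

\begin{theorem}[Optimal Test and Optimal Rate]\label{th:ump}
\textup{(a)} Under Assumptions \ref{as1}--\ref{as3}, $\sup_{\theta\in\Theta}|\E_\theta\psi_T^*-\pi_\alpha(h_T)|\to0$. In particular, the asymptotic size is $\pi_\alpha(0)=\alpha$.

\textup{(b)} Let $\psi_T$ be any tests such that $\limsup_T\sup_{\Theta_0}\E_\theta\psi_T\le\alpha$ for every compact $\Theta_0\subset\cP\cap\{\rho=1\}$. Then, for every compact $\Theta\subset\cP$,
\[
\limsup_{T\to\infty}\ \sup_{\theta\in\Theta}\big(\E_\theta\psi_T-\E_\theta\psi_T^*\big)\le0 .
\]

\textup{(c)} Let $\theta_T=(\Phi,\mu,\nu)$ lie in a compact subset of $\cP$, with $\rho\to1$. No estimator of $\rho$ has error $o_p((NK)^{-1/2})$ uniformly over the parameters $((1-\delta(NK)^{-1/2})\Phi,\mu,\nu)$, $0\le\delta\le1$.
\end{theorem}

\begin{remark}
The one-sided test uses the two-sided normal quantile. The customary critical value $-1.645$ would give asymptotic size $10\%$.
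\end{remark}

\begin{remark}
The perturbations in \textup{(c)} preserve the Kronecker form, so the rate is also optimal within Z-MINAR(1). Part \textup{(b)} includes Z-MINAR(1) alternatives, but competing tests must be valid for the unstructured null. We do not claim optimality among tests that are valid only on $\cP_\otimes$.
\end{remark}

\section{Numerical Illustration}

Table \ref{tab} evaluates the limits for $\alpha=0.05$. It uses
\[
P(t_h<-z_*)=\alpha/2+e^{2h}F_{\mathcal N}\big(-\sqrt{z_*^2+4h}\big),
\]
which follows by integrating \eqref{skew}. The two tail probabilities vary with $h$, but their sum does not.

\begin{table}[h]
\centering
\caption{Limiting tail probabilities and power, computed from the formulas.}\label{tab}
\begin{tabular}{lccccccc}
\toprule
$h$&0&1&2&4&6&8&$\infty$\\
\midrule
$P(t_h<-z_*)$&0.050&0.044&0.041&0.038&0.036&0.035&0.025\\
$P(t_h>z_*)$&0&0.006&0.009&0.012&0.014&0.015&0.025\\
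$\pi_\alpha(h)$&0.05&0.12&0.25&0.63&0.91&0.99&1\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

In driftless signed thinning autoregressions with a simple dominant root, the two-sided procedures of Theorem \ref{th:chi} can be used without first deciding whether the process is stationary. In the unstructured binomial class, that decision itself has an asymptotically best test. Both facts come from the first passage structure of the score.

The theorems do not cover a drift at the unit root, several roots on the unit circle, explosive roots or growing dimensions. The approximations involve factors of $\log T$, so convergence may be slow. We have not studied their finite-sample accuracy.

\appendix
\section{Appendix: Proofs}

\subsection{Conventions and the stable case}

By compactness, it suffices to work along sequences $\theta_T\to\theta_0$ with $h_T\to h\in[0,\infty]$, where $T$ may run through a subsequence. We suppress the index $T$ on parameters and take $T$ large. Constants $C$ do not depend on $t$ or $T$.

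We use Lenglart's inequality in the following form. Suppose that $X_k\ge0$ is adapted, that $X_k'\ge0$ is predictable and increasing, and that $X_k-X_k'$ is a supermartingale with nonpositive initial value. Then
\[
P\big(\max_{k\le T}X_k>\epsilon\big)\le\delta/\epsilon+P(X_T'>\delta).
\]
Consequently, a martingale starting at zero with predictable variation $O_p(b^2)$ has maximum $O_p(b)$, and likewise for $o_p$. We also use the martingale central limit theorem \cite[Corollary 3.1]{HH}: convergence in probability of the predictable variation to a constant, with a conditional Lyapunov condition, gives a normal limit.

\begin{lemma}\label{l:stable}
If $\rho(\theta_0)<1$, then $\sqrt T\vect(\hat\Phi-\Phi)\Rightarrow\mathcal N(0,\Omega)$ and $T\hat\Omega\to_p\Omega$ for a positive definite $\Omega$.
\end{lemma}

\begin{proof}
In a suitable norm the matrices $\Phi$ are uniform contractions. By \eqref{mom}, $\E_t|x_{t+1}|^p\le\gamma_p|x_t|^p+C_p$ with $\gamma_p<1$. So each moment of $x_t$ is bounded in $t$ and $T$, and the random measures $\mathfrak m_T=T^{-1}\sum\delta_{x_t}$ are tight.

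Let $P_\theta$ be the transition kernel. For bounded $f$, the quantity $T\mathfrak m_T(f-P_{\theta_T}f)$ is a martingale with bounded increments plus a bounded term. Also $P_{\theta_T}f\to P_{\theta_0}f$ pointwise and boundedly. Hence every weak limit of $\mathfrak m_T$ is almost surely invariant for $P_{\theta_0}$. This kernel is irreducible, so its invariant law $\mathfrak m$ is unique and has full support. The moment bounds give $\mathfrak m_Tf\to_p\mathfrak mf$ for all $f$ of polynomial growth.

Thus $G/T$ and $T^{-1}\sum w_t^2z_tz_t^\top\otimes\Cov_tU_{t+1}$ have positive definite limits. The moment bounds give the Lyapunov condition, and the central limit theorem applies. They also allow $\Cov_tU_{t+1}$ in this average to be replaced by $U_{t+1}U_{t+1}^\top$, and then, by consistency, by $\hat U_{t+1}\hat U_{t+1}^\top$.
\end{proof}

\subsection{Occupation bounds near the boundary}

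In Sections A.2--A.4, assume $\rho(\theta_0)=1$. Put $a=1-\rho$ and $\varsigma=\sign\lambda$. From \eqref{scales},
\begin{equation}\label{orders}
K\to\infty,\qquad aK\le1,\qquad K\le N=o(T),\qquad T=N\log K=o(N\sqrt K).
\end{equation}
Moreover, either $K=1/a$, or $K=T/\log T$ and $N\le2K$.

Continuity of the spectral projection gives convergent $u,v,D,\Gamma$ such that
\[
\Phi v=\lambda v,\quad u^\top\Phi=\lambda u^\top,\quad u^\top v=|v|_1=1,\quad \Phi D=D\Gamma,\quad u^\top D=0 .
\]
Here $[v,D]$ is a $d\times d$ matrix with bounded inverse. The columns of $D$ can be chosen so that $\|\Gamma\|\le\gamma$ in the Euclidean operator norm, for a fixed $\gamma\in[1/2,1)$. For large $T$ we have $\rho\ge\gamma$. Write $x_t-\mu=vW_t+DY_t$ and $U_t=v\eta_t+D\zeta_t$. By Assumption \ref{as3},
\[
W_{t+1}=\lambda W_t+\eta_{t+1},\qquad Y_{t+1}=\Gamma Y_t+\zeta_{t+1}.
\]
If $d=1$, the component $Y$ is absent. Set
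\[
y_t=1+|Y_t|,\quad R_t=|W_t|+y_t,\quad V=\sum_j|v_j|V_j,\quad\sigma^2=u^\top Vu,\quad \ell=\sigma^2N/2 .
\]
Then \eqref{mom} and Assumption \ref{as1} give
\begin{equation}\label{approx}
\Cov_tU_{t+1}=R_tV+O(y_t),\quad w_t\asymp R_t^{-1},\quad w_tR_t=1+O(y_t/R_t),\quad \E_t\eta_{t+1}^2\ge R_t/C .
\end{equation}
Let $\iota_t=\one\{|Y_t|>R_t^{3/4}\}$. When $\iota_t=0$ we have $|W_t|=R_t(1+O(R_t^{-1/4}))$. In all cases,
\begin{equation}\label{RW}
R_t\le C(1+|W_t|)+\iota_tR_t .
\end{equation}

\begin{lemma}\label{l:Y}
For $p\ge0$ and $\beta\in\mathbb R$, we have $\sum\E[(y_t/\sqrt{R_t})^pR_t^\beta]\le C\sum\E R_t^\beta$.
\end{lemma}

\begin{proof}
It suffices to treat $|Y_t|$ in place of $y_t$, and $p>1+2|\beta|$. Then $q=p/2-\beta$ lies in $(0,p)$. Let $f_t=|Y_t|^pR_t^{-q}$, and choose $\epsilon\in(0,\gamma)$ with $\gamma^p<(\gamma-\epsilon)^q$.

The function $r\mapsto r^p(1+|W_{t+1}|+r)^{-q}$ is increasing. So on the event $|\eta_{t+1}|+|\zeta_{t+1}|\le\epsilon R_t$,
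\[
f_{t+1}\le\frac{(\gamma|Y_t|+|\zeta_{t+1}|)^p}{((\gamma-\epsilon)R_t)^q}\le\gamma'f_t+C|\zeta_{t+1}|^pR_t^{-q}
\]
for some $\gamma'<1$. Off this event, $f_{t+1}\le C(|\eta_{t+1}|+|\zeta_{t+1}|)^p$. By \eqref{mom} and Markov's inequality, this part has conditional mean $O(R_t^{-k})$ for every $k$. Hence $\E_tf_{t+1}\le\gamma'f_t+CR_t^\beta$. Sum over $t$, noting that $f_0\le CR_0^\beta$.
\end{proof}

Define
\[
Q_k=\sum_{t<k}|W_t|,\qquad L_k=\sum_{t<k}\big(\E_t|W_{t+1}|-\rho|W_t|\big),\qquad \Lambda=1+|W_0|+\E L_T,
\]
and write $Q=Q_T$. The local time $L$ is predictable and increasing, and
\begin{equation}\label{tanaka}
|W_k|+aQ_k=|W_0|+L_k+M_k
\end{equation}
for a martingale $M$ with $M_0=0$. In particular, $\E|W_k|+a\E Q_k\le\Lambda$ for $k\le T$.

\begin{lemma}\label{l:occ}
For $r\ge1$ and $\beta>0$,
\[
\sum P(r\le R_t<2r)\le C\Lambda,\quad \sum\E[R_t^\beta;R_t\le r]\le C_\beta\Lambda r^\beta,\quad \sum\E\big(R_t^{-\beta}+\iota_tR_t^\beta\big)\le C_\beta\Lambda .
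\]
\end{lemma}

\begin{proof}
The function $F(w)=(r^2+w^2)^{1/2}$ is even, convex and $1$-Lipschitz. Thus $\E_tF(W_{t+1})-F(\rho W_t)\ge0$. Suppose that $r\le R_t<2r$. The variance bound in \eqref{approx} and the fourth moment bound give $\E_t[\eta_{t+1}^2;|\eta_{t+1}|\le C'\sqrt r]\ge r/C$ for a large constant $C'$. Also $F''\ge1/(Cr)$ on $|w|\le(2+C')r$. By Taylor's formula the difference is then at least $1/C$. Summing,
\[
C^{-1}\sum P(r\le R_t<2r)\le\E F(W_T)-F(W_0)+a\E Q\le\E|W_T|+a\E Q\le\Lambda .
\]
The bounds without $\iota_t$ follow by summing over dyadic ranges. For the remaining bound, use $\iota_t\le(y_t/\sqrt{R_t})^pR_t^{-p/4}$ with $p>4\beta$, and apply Lemma \ref{l:Y}.
\end{proof}

\subsection{The local time is asymptotically deterministic}

\begin{lemma}\label{l:L}
We have $\Lambda\le CN$ and $\max_{k\le T}|L_k-\ell k/T|=o_p(N)$. For every $\delta>0$, the number of $t<T$ with $R_t>\delta K$ is $o_p(T)$.
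\end{lemma}

\begin{proof}
Let
\[
H(w)=\int_0^{|w|}\log_+\frac K{1+r}\,dr\in[0,K],\qquad J(w)=|w|\log K-H(w).
\]
The function $J$ has a Lipschitz derivative, and $J''(w)=\one\{1+|w|<K\}/(1+|w|)$. Put $j_t=\E_tJ(W_{t+1})-J(\lambda W_t)$. Let $M^H$ be the martingale with increments $H(W_{t+1})-\E_tH(W_{t+1})$. Then
\begin{equation}\label{ito}
L_k\log K=\sum_{t<k}j_t+\sum_{t<k}\{H(W_t)-H(\rho W_t)\}+H(W_k)-H(W_0)-M_k^H .
\end{equation}

Taylor's formula gives $j_t=\E_t\int_0^1(1-s)\eta_{t+1}^2J''(\lambda W_t+s\eta_{t+1})\,ds$, so $0\le j_t\le CR_t$. Suppose that $\iota_t=0$ and $R_t$ is large. Then
\[
\E_t\eta_{t+1}^2=\sigma^2R_t(1+O(R_t^{-1/4})),\qquad \E_t[\eta_{t+1}^2;|\eta_{t+1}|>R_t^{3/4}]\le C/R_t .
\]
On $|\eta_{t+1}|\le R_t^{3/4}$ we have, for $0\le s\le1$,
\begin{equation}\label{seg}
1+|\lambda W_t+s\eta_{t+1}|=\rho R_t(1+O(R_t^{-1/4}))\in(R_t/4,\,2R_t).
\end{equation}
It follows that, in all cases,
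\[
\Big|j_t-\frac{\sigma^2}{2\rho}\one\{R_t\le K\}\Big|\le C\big(R_t^{-1/4}+\one\{K/4\le R_t\le4K\}+\iota_tR_t\big).
\]
Since $a\le1/K$ and $\rho\ge1/2$, we also have
\[
0\le H(W_t)-H(\rho W_t)\le a|W_t|\log_+\frac{2K}{|W_t|}\le C\sqrt{R_t/K}\,\one\{R_t\le CK\}+C\iota_t .
\]
By Lemma \ref{l:occ}, equation \eqref{ito} becomes
\begin{equation}\label{ito2}
L_k\log K=\frac{\sigma^2}{2\rho}\#\{t<k:R_t\le K\}-M_k^H+r_k,\qquad \E\max_{k\le T}|r_k|\le C(\Lambda+K).
\end{equation}
Taking expectations gives $\Lambda\log K\le CT+C\Lambda$. As $\log K\to\infty$, this proves $\Lambda\le CN$.

Next, \eqref{seg} and $|H'|\le\log K$ bound the conditional variance of an increment of $M^H$ by
\[
CR_t\log_+^2(4K/R_t)+C(R_t^{-1}+\iota_tR_t)\log^2K .
\]
The first term is at most $C\sqrt{KR_t}\,\one\{R_t\le4K\}$. So $\E(M_T^H)^2\le CNK$, and $\max_k|M_k^H|=O_p(N)=o_p(T)$.

Finally, $\E Q\le\Lambda\min(T,1/a)\le CTK$ in both cases listed after \eqref{orders}. By \eqref{RW}, $\sum\E R_t\le CTK$. Apply Lemma \ref{l:occ} between the levels $\delta K$ and $K\log K$, and Markov's inequality above $K\log K$. This gives
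\[
\E\#\{t<T:R_t>\delta K\}\le C_\delta N\log\log K+CT/\log K=o(T).
\]
Take $\delta=1$, divide \eqref{ito2} by $\log K$, and use $\rho\to1$.
\end{proof}

Lemmas \ref{l:Y}--\ref{l:L} imply
\begin{equation}\label{master}
\sum\E\,y_t^pR_t^{-q}\le CN\quad(q>p/2),\qquad \sum\E\,y_t^pR_t^{-p/2}\le CT .
\end{equation}
Define the score $S_k=\varsigma\sum_{t<k}\sign(W_t)\eta_{t+1}$.

\begin{lemma}\label{l:pass}
\textup{(a)} $\min_{k\le T}S_k\ge-\ell-o_p(N)$ and $S_T=aQ-\ell+o_p(N)$.

\textup{(b)} $\max_{t<T}R_t=O_p(N)$, $\sum R_t=O_p(NK)$, and $\sum y_t=o_p(\sqrt{NKT})=o_p(NK)$.

\textup{(c)} $\sum R_t^{-1}\asymp_pN$.
\end{lemma}

\begin{proof}
(a) The variable $\varrho_t=|W_{t+1}|-\rho|W_t|-\varsigma\sign(W_t)\eta_{t+1}$ lies between $0$ and $2|\eta_{t+1}|\one\{|\eta_{t+1}|>\rho|W_t|\}$. Hence
\begin{equation}\label{cross}
\E_t\varrho_t+\E_t\varrho_t^2\le C(R_t^{-1}+\iota_tR_t).
\end{equation}
The increments of $M-S$ are $\varrho_t-\E_t\varrho_t$, so $\max_k|M_k-S_k|=O_p(\sqrt N)$. By \eqref{tanaka} and Lemma \ref{l:L}, uniformly in $k\le T$,
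\[
S_k=|W_k|+aQ_k-\ell k/T+o_p(N).
\]

It remains to show that $W_T=o_p(N)$. Fix $\delta\in(0,1)$, and let $\vartheta$ be the first $t\ge(1-\delta)T$ with $R_t\le\delta K$. By Lemma \ref{l:L}, $P(\vartheta<T)\to1$. From time $\vartheta$ on, $|W_k|-(\delta K+L_k-L_\vartheta)$ is a supermartingale with nonpositive initial value. Moreover, $\delta K+L_T-L_\vartheta\le C\delta N$ with probability tending to one. Lenglart's inequality gives $\limsup P(|W_T|>\epsilon N)\le C\delta/\epsilon$. Let $\delta\to0$.

(b) The left side of \eqref{tanaka} is a nonnegative submartingale, so its maximum is $O_p(N)$. With \eqref{RW}, this gives $\max R_t=O_p(N)$. If $K=1/a$, it also gives $Q=O_p(NK)$ and hence $\sum R_t=O_p(NK)$. Otherwise $N\le2K$, and we obtain the same bound from Lemma \ref{l:occ} with $r$ a large multiple of $N$.

Splitting at $R_t=K$ now shows that $\sum R_t^{2/3}=O_p(NK^{2/3})$. By H\"older's inequality and \eqref{master},
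\[
\sum y_t\le\Big(\sum y_t^4R_t^{-2}\Big)^{1/4}\Big(\sum R_t^{2/3}\Big)^{3/4}=O_p(T^{1/4}N^{3/4}K^{1/2}).
\]
The claim follows from \eqref{orders}.

(c) The upper bound is in \eqref{master}. By \eqref{cross} and the Cauchy--Schwarz inequality,
\[
L_T\le C\sum R_t^{-1}+C\Big(\sum R_t^{-1}\Big)^{1/2}\Big(\sum\iota_tR_t^3\Big)^{1/2}.
\]
The last sum is $O_p(N)$ and $L_T/\ell\to_p1$, which gives the lower bound.
\end{proof}

\subsection{The design matrix and the score}

Let $V_\zeta$ be the lower right $(d-1)\times(d-1)$ block of $[v,D]^{-1}V[v,D]^{-\top}$. Let $\Xi$ solve $\Xi=\Gamma\Xi\Gamma^\top+V_\zeta$. It has a positive definite limit. Define the normalized regressors
\[
z_t^\circ=\big(W_t/\sqrt{NK},\ Y_t^\top/\sqrt T,\ 1/\sqrt N\big)^\top,
\]
and let $z_t^\bullet$ be $z_t^\circ$ without its last coordinate. Put $\Xi_k=T^{-1}\sum_{t<k}Y_tY_t^\top/R_t$.

\begin{lemma}\label{l:gram}
We have $\Xi_T-\Xi\to_p0$ and $\sum w_t^2|z_t^\circ|^4\to_p0$. Uniformly in $k\le T$,
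\begin{align}
\sum_{t<k}w_tz_t^\circ z_t^{\circ\top}&=\diag\Big(\frac{Q_k}{NK},\ \Xi_k,\ \frac1N\sum_{t<k}w_t\Big)+o_p(1),\label{gram}\\
\sum_{t<k}w_t^2z_t^\bullet z_t^{\bullet\top}\otimes\Cov_tU_{t+1}&=\diag\Big(\frac{Q_k}{NK},\ \Xi_k\Big)\otimes V+o_p(1).\label{pv}
\end{align}
\end{lemma}

\begin{proof}
The matrix $Y_{t+1}Y_{t+1}^\top/R_t$ has conditional mean $\Gamma Y_tY_t^\top\Gamma^\top/R_t+V_\zeta+O(y_t/R_t)$ and conditional second moment $O(1+y_t^4R_t^{-2})$. By \eqref{master}, its average is $\Gamma\Xi_T\Gamma^\top+V_\zeta+o_p(1)$. This average differs from $\Xi_T$ by boundary terms of order $O_p(T^{-1/2})$ and by at most
\[
\frac1T\Big(\sum_{t=1}^{T-1}\frac{y_t^4}{R_t^2}\Big)^{1/2}\Big(\sum\frac{(R_{t+1}-R_t)^2}{R_t^2}\Big)^{1/2}.
\]
Since $|R_{t+1}-R_t|\le aR_t+y_t+|\eta_{t+1}|+|\zeta_{t+1}|$, the last sum has mean $O(a^2T+N)=o(T)$. Thus $\Xi_T=\Gamma\Xi_T\Gamma^\top+V_\zeta+o_p(1)$, and $\|\Gamma\|\le\gamma$ gives the first claim.

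For the second claim, Lemma \ref{l:pass}(b) gives $\sum R_t^2=O_p(N^2K)$. Hence
\[
\sum w_t^2|z_t^\circ|^4\le C\sum\Big(\frac{R_t^2}{(NK)^2}+\frac{y_t^4}{T^2R_t^2}+\frac1{N^2R_t^2}\Big)=O_p(1/K).
\]

By \eqref{approx}, the errors in the blocks $(W,W)$, $(W,Y)$, $(Y,Y)$, $(W,1)$ and $(Y,1)$ of \eqref{gram} are at most constants times
\[
\frac{\sum y_t}{NK},\qquad\frac{\sum y_t}{\sqrt{NKT}},\qquad\frac{\sum y_t^3R_t^{-2}}T,\qquad\frac T{N\sqrt K},\qquad\frac{\sum y_tR_t^{-1}}{\sqrt{NT}} .
\]
All five are $o_p(1)$. Finally, $w_t\Cov_tU_{t+1}=V+O(y_t/R_t)$. The extra error in \eqref{pv} is therefore controlled by the first and third of these terms.
\end{proof}

In the Euclidean space $\mathbb R^d\times\mathbb R^{d\times(d-1)}$, define
\[
Z_T=\Big(Q^{-1/2}V^{-1/2}\sum w_tW_tU_{t+1},\ \ T^{-1/2}V^{-1/2}\sum w_tU_{t+1}Y_t^\top\,\Xi^{-1/2}\Big).
\]
Let $e$ be the limit of the unit vectors $e_T=(\varsigma V^{1/2}u/\sigma,0)$.

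\begin{lemma}\label{l:score}
We have $Q\asymp_pNK$ and $Z_T\Rightarrow Z=t_he+Z'$, where $Z'$ is standard normal on $e^\perp$ and independent of $t_h$. If $h<\infty$, then jointly $\sigma^2Q/\ell^2\Rightarrow\tau_h$, and $t_h=(h\tau_h-1)/\sqrt{\tau_h}$.
\end{lemma}

\begin{proof}
By \eqref{mom}, the second claim of Lemma \ref{l:gram} is the conditional fourth moment condition for the martingale $\sum_{t<k}w_tz_t^\circ\otimes U_{t+1}$.

Suppose first that $h=\infty$. Then $K=1/a$ and $N/K\to\infty$, so $S_T=O_p(\sqrt{NK})=o_p(N)$. Lemma \ref{l:pass}(a) gives $Q/(NK)=\sigma^2/2+o_p(1)$. By \eqref{pv}, the martingale central limit theorem applies.

Now suppose that $h<\infty$. Then $N\sim T/\log T$, $K\asymp N$ and $aN/2\to h$. Put $s_k=\sigma^2Q_k/\ell^2$. Define the martingale $Z_k^*$ like $Z_T$, with sums over $t<k$ and with $\sigma/\ell$ in place of $Q^{-1/2}$. By \eqref{pv}, its predictable variation is $\diag(s_kI,\Sigma_k)+o_p(1)$ uniformly in $k$, where $0\le\Sigma_k\le\Sigma_T\to_pI$. In particular $(s_T,Z_T^*)$ is tight.

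We have $|w_tW_t-\sign W_t|\le Cy_t/R_t$ and $\sum y_t^2/R_t=O_p(T)=o_p(N^2)$. Hence $\langle e,Z_k^*\rangle=S_k/\ell+o_p(1)$ uniformly in $k$. Lemma \ref{l:pass}(a) yields
\begin{equation}\label{hit}
\min_k\langle e,Z_k^*\rangle\ge-1-o_p(1),\qquad\langle e,Z_T^*\rangle=hs_T-1+o_p(1).
\end{equation}

We identify the limit by a product martingale, a device taken from McLeish \cite{McL}. Fix $\omega=(\omega_1,\omega_2)\perp e$ and $\beta\ge|\omega_1|$. Put
\[
\delta_t=-\beta\langle e,Z^*_{t+1}-Z^*_t\rangle+i\langle\omega,Z^*_{t+1}-Z^*_t\rangle,\qquad\mathcal E_k=\prod_{t<k}(1+\delta_t).
\]
Here $\sum\E_t|\delta_t|^4\to_p0$ and $\sum\E_t|\delta_t|^2=O_p(1)$. By Lenglart's inequality, $\sum|\delta_t|^3\to_p0$ and $\max_k|\sum_{t<k}(\delta_t^2-\E_t\delta_t^2)|\to_p0$. Therefore, uniformly in $k$,
\[
\mathcal E_k=\exp\Big\{-\beta\langle e,Z_k^*\rangle+i\langle\omega,Z_k^*\rangle-\tfrac12(\beta^2-|\omega_1|^2)s_k+\tfrac12\langle\omega_2,\Sigma_k\omega_2\rangle+o_p(1)\Big\}.
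\]
By \eqref{hit}, $\max_k|\mathcal E_k|\le C_*:=2e^{\beta+|\omega_2|^2/2}$ with probability tending to one.

Stop $\mathcal E$ at the first $k$ for which $|\mathcal E_k|>C_*$ or $\sum_{t\le k}\E_t|\delta_t|^4>1$, and at $T$ at the latest. The stopped value has mean one and equals $\mathcal E_T$ with probability tending to one. Its modulus is at most $C_*(1+\max|\delta_t|)$, with the maximum taken over the increments used, so it is bounded in $L^4$. Every weak limit $(\tau,Z^*)$ of $(s_T,Z_T^*)$ thus satisfies
\begin{equation}\label{wald}
\E\exp\Big\{-\big(\beta h+\tfrac12\beta^2-\tfrac12|\omega_1|^2\big)\tau+i\langle\omega,Z^*\rangle\Big\}=e^{-\beta-|\omega_2|^2/2}.
\end{equation}

For $\omega=0$, comparison with \eqref{IG} shows that $\tau$ has the law of $\tau_h$. In particular $\tau>0$ almost surely. For general $\omega$, \eqref{IG} shows that \eqref{wald} remains true when $e^{i\langle\omega,Z^*\rangle}$ is replaced by $e^{-(|\omega_1|^2\tau+|\omega_2|^2)/2}$. This holds for all large $\beta$, so uniqueness of Laplace transforms gives
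\[
\E\big[e^{i\langle\omega,Z^*\rangle}\mid\tau\big]=e^{-(|\omega_1|^2\tau+|\omega_2|^2)/2}.
\]
The vector $Z_T$ is obtained from $Z_T^*$ by dividing its first component by $\sqrt{s_T}$. With \eqref{hit}, this proves the stated convergence.

It remains to verify \eqref{skew}. The map $s\mapsto x=(hs-1)/\sqrt s$ has derivative $(1+hs)/(2s^{3/2})$. So $t_h$ has density $2\varphi(x)/(1+hs)$ on the range of this map. Since $x^2+4h=(1+hs)^2/s$, this is \eqref{skew}.
\end{proof}

Define the linear map $\cA\Delta=(\sqrt Q\,V^{-1/2}\Delta v,\ \sqrt T\,V^{-1/2}\Delta D\,\Xi^{1/2})$.

\begin{lemma}\label{l:lin}
We have $\cA(\hat\Phi-\Phi)=Z_T+o_p(1)$. Uniformly in $\Delta$, $\|\Delta\|_T=(1+o_p(1))|\cA\Delta|$.
\end{lemma}

\begin{proof}
The vector $z_t^\circ$ is an invertible linear transform of $z_t$. The estimator and the sandwich matrix are equivariant under such transforms. With $\hat\Delta=\hat\Phi-\Phi$,
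\[
\big[\sqrt{NK}\,\hat\Delta v,\ \sqrt T\,\hat\Delta D,\ \sqrt N(\hat\Delta\mu+\hat c-c)\big]=\Big(\sum w_tU_{t+1}z_t^{\circ\top}\Big)\Big(\sum w_tz_t^\circ z_t^{\circ\top}\Big)^{-1}.
\]
The first factor is $O_p(1)$, since its predictable variation is $O(\sum w_t|z_t^\circ|^2)$. By Lemmas \ref{l:pass}(c), \ref{l:gram} and \ref{l:score}, the diagonal blocks in \eqref{gram} at $k=T$ and their inverses are $O_p(1)$. This proves the first claim. It also gives $|\hat U_{t+1}-U_{t+1}|\le O_p(1)|z_t^\circ|$ uniformly in $t$.

Consider $\sum w_t^2z_t^\circ z_t^{\circ\top}\otimes\Cov_tU_{t+1}$, which is $O_p(1)$. Replacing $\Cov_tU_{t+1}$ by $U_{t+1}U_{t+1}^\top$ adds a martingale with predictable variation $O(\sum w_t^2|z_t^\circ|^4)=o_p(1)$. Replacing $U$ by $\hat U$ then changes the sum by $o_p(1)$, by the same bound and the Cauchy--Schwarz inequality. By \eqref{gram} and \eqref{pv}, the sandwich block for $[\sqrt{NK}\hat\Delta v,\sqrt T\hat\Delta D]$ is therefore $\diag(NK/Q,\Xi^{-1})\otimes V+o_p(1)$. Inverting it proves the second claim.
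\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th:chi}]
If $\rho(\theta_0)<1$, let $\cA=\sqrt T\,\Omega^{-1/2}\vect$ and $Z_T=\cA(\hat\Phi-\Phi)$. By Lemma \ref{l:stable}, the conclusions of Lemma \ref{l:lin} then hold with a standard normal limit $Z$. In both cases, using \eqref{orders} in the boundary case,
\begin{equation}\label{Anorm}
\|\cA^{-1}\|=O_p(T^{-1/2}),\qquad\|\cA\|=o_p(T).
\end{equation}
By \eqref{skew}, the density of $Z$ is the standard normal density times one plus an odd function. Hence \emph{every even function of $Z$ has the same law as under a standard normal vector}. This is the familiar invariance of skew-symmetric laws \cite{AC}. We show that each statistic converges to an even function of $Z$.

\emph{Step 1: linearization.} Let $\cM$ be the set of all matrices in (a), and $\mathcal K$ in (b). Let $\Phi^\cM$ be $\hat\Phi$ or $\tilde\Phi$ accordingly. Let $\cT$ be the tangent space of $\cM$ at $\Phi$, and $\Pi_T$ the orthogonal projection onto $\cA\cT$. Since $\|\hat\Phi-\Phi^\cM\|_T\le\|\hat\Phi-\Phi\|_T=O_p(1)$, we have $\cA(\Phi^\cM-\Phi)=O_p(1)$ and $\Phi^\cM-\Phi=O_p(T^{-1/2})$.

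The set $\cM$ is smooth near $\Phi(\theta_0)$. Consider the three sets $\cM-\Phi$, $\cT$, and the tangent space at $\Phi^\cM$. A vector of size $O_p(T^{-1/2})$ in one of them is within $O_p(1/T)$ of the other two. By \eqref{Anorm}, $\cA$ maps these errors to $o_p(1)$. The minimizing property and Pythagoras' theorem give
\begin{equation}\label{proj}
\cA(\Phi^\cM-\Phi)=\Pi_TZ_T+o_p(1).
\end{equation}
Each $g$ in the theorem is smooth near $\Phi(\theta_0)$. Define $b\in\cA\cT$ by $dg_\Phi(\Delta)=\langle b,\cA\Delta\rangle$ for $\Delta\in\cT$. The same approximations give
\begin{equation}\label{delta}
g(\Phi^\cM)-g(\Phi)=\langle b,Z_T+o_p(1)\rangle+O_p(1/T),\qquad \mathrm{se}(g)=|b|(1+o_p(1))+O_p(1/T).
\end{equation}

It now suffices to show that $\Pi_T$ and $b/|b|$ converge in probability to \emph{deterministic} limits $\Pi$ and $b_0$, and that $T|b|\to_p\infty$. The statistics then converge to $|\Pi Z|^2$, $|Z-\Pi Z|^2$ and $\langle b_0,Z\rangle^2$. These are even functions of $Z$ and have the stated laws.

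\emph{Step 2: the projection at the boundary.} Let $\rho(\theta_0)=1$. The space $\cT v$ has constant dimension, including at $\theta_0$. In (a) it is $\mathbb R^d$. In (b) it is $\mathbb R^n\otimes v_A+v_B\otimes\mathbb R^m$, of dimension $m+n-1$, where $v_A$ and $v_B$ are the Perron vectors.

Therefore $\cT'=\{\Delta\in\cT:\Delta v=0\}$ and its orthogonal complement $\cT''$ in $\cT$ both converge. Since $T/Q\to_p0$, the maps $Q^{-1/2}\cA$ on $\cT''$ and $T^{-1/2}\cA$ on $\cT'$ converge to deterministic injections. Their ranges lie in the first and second factor respectively. Hence $\Pi_T\to_p\Pi$ with $\Pi$ deterministic.

\emph{Step 3: the gradient at the boundary.} For $g=\rho$,
\[
d\rho_\Phi(\Delta)=\varsigma u^\top\Delta v=\sigma Q^{-1/2}\langle e_T,\cA\Delta\rangle,\qquad\text{so}\qquad b=\sigma Q^{-1/2}\Pi_Te_T .
\]
Because $\Phi\in\cT$, the range of $\Pi$ contains the limit of $(V^{-1/2}v,0)$, which is not orthogonal to $e$. Thus $\Pi e\ne0$, $b_0=\Pi e/|\Pi e|$, and $T|b|\to_p\infty$.

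If $g$ is an entry of $A$ or $B$, we claim that $dg$ does not vanish on $\cT'$, at any point of $\cP_\otimes$. For $B_{ij}$, take $\Delta=B'\otimes A$ with $B'v_B=0$ and $B'_{ij}\ne0$. This is possible because $v_B>0$ and $n\ge2$.

For $A_{ij}$, the directions $B\otimes A'$ with $A'v_A=0$ give $dg=\langle A',I_{ij}-A_{ij}A\rangle$, where $I_{ij}$ is the matrix unit. If this always vanished, every row of $I_{ij}-A_{ij}A$ would be a multiple of $v_A^\top$. But $v_A>0$, while row $i$ has entries of both signs. This proves the claim.

It follows that $\sqrt T|b|\ge1/C$. Extend $g$ smoothly off $\mathcal K$. Since $\sqrt T\cA^{-1}$ has a deterministic limit, so does $\sqrt Tb=\Pi_T(\sqrt T\cA^{-1})^*\nabla g$, and this limit is nonzero.

\emph{Step 4: the stable case.} If $\rho(\theta_0)<1$, then $T^{-1/2}\cA$ is constant and $\cT$ converges. Each $dg$ is nonzero on the limiting tangent space, by the directions exhibited in Step 3. The requirements of Step 1 follow.
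\end{proof}

\begin{proof}[Proof of Theorem \ref{th:law}]
Apply \eqref{delta} with $\Pi_T=I$ and $b=\sigma Q^{-1/2}e_T$. This gives
\[
\hse(\rho)=\sigma Q^{-1/2}(1+o_p(1)),\qquad(\hat\rho-\rho)/\hse(\rho)=\langle e,Z_T\rangle+o_p(1).
\]
The first two assertions follow from Lemma \ref{l:score}. If $h<\infty$, then jointly $N\hse(\rho)/2\Rightarrow\tau_h^{-1/2}$. Hence
\[
(\hat\rho-1)/\hse(\rho)\Rightarrow t_h-h\sqrt{\tau_h}=-\tau_h^{-1/2},\qquad N(1-\hat\rho)/2\Rightarrow\tau_h^{-1}.
\]
Finally, $N\sim T/\log T$, and $1/\tau_0$ has the $\chi_1^2$ law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ump}]
(a) If $h<\infty$, apply Theorem \ref{th:law}. If $h=\infty$, then $(1-\rho)/\hse(\rho)$ has order $\sqrt{aN}$ when $\rho(\theta_0)=1$, and order $\sqrt T$ otherwise. It tends to infinity in both cases, so the power tends to $1=\lim\pi_\alpha(h_T)$.

For (b) and (c), let $\theta_T\to\theta_0$ in $\cP$ with $\rho(\theta_0)=1$. Define $\theta_T'$ by keeping $\mu,\nu$ and setting
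\[
\operatorname{logit}\phi'_{ij}=\operatorname{logit}\phi_{ij}+\kappa_{ij},\qquad\kappa_{ij}=O((NK)^{-1/2}).
\]
The $p_i$ stay away from $0$ and $1$ and change by $O((NK)^{-1/2})$. The squared Hellinger distance between the two laws of $(\varepsilon_1,\dots,\varepsilon_T)$ is thus $O(T/(NK))=o(1)$. At a cost of $o(1)$ in total variation, we may keep the innovation law of $\theta_T$.

Enlarge the data by the innovations and the thinning counts $n_{t,ij}$, which are conditionally $\mathrm{Bin}(|x_{t,j}|,\phi_{ij})$. Let $P$ and $P'$ be the two laws of the enlarged data. Their likelihood ratio $\mathcal L=dP'/dP$ satisfies
\begin{align}
\log\mathcal L&=\sum_{t,i,j}\big\{\kappa_{ij}n_{t,ij}-|x_{t,j}|\log(1-\phi_{ij}+\phi_{ij}e^{\kappa_{ij}})\big\}\notag\\
&=\sum_{t,i,j}\kappa_{ij}(n_{t,ij}-\phi_{ij}|x_{t,j}|)-\frac{1+o(1)}2\sum_{t,i,j}\kappa_{ij}^2\phi_{ij}(1-\phi_{ij})|x_{t,j}| .\label{LR}
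\end{align}

(c) Suppose such an estimator exists. Then, for some $\epsilon_T\downarrow0$, its error is at most $\epsilon_T(NK)^{-1/2}$ with probability tending to one uniformly in $\delta$. It therefore distinguishes $\delta=0$ from $\delta=\sqrt{\epsilon_T}$ consistently. For this pair, $\kappa_{ij}=o((NK)^{-1/2})$. Since $\sum R_t=O_p(NK)$, equation \eqref{LR} gives $\mathcal L\to_p1$ under $P$. The total variation distance tends to zero, a contradiction.

(b) By (a), only sequences with $h<\infty$ need to be considered. Take $u,v>0$ and $\kappa_{ij}=\kappa u_i$. The derivative of $\rho(\Phi')$ at $\kappa=0$ is
\[
\sum_{i,j}u_i^2\phi_{ij}(1-\phi_{ij})v_j=\sigma^2 .
\]
So there is $\kappa=(1+o(1))a/\sigma^2$ with $\rho(\Phi')=1$, and $\kappa\ell\to h$. For large $T$, the parameters $\theta_T'$ and their limit $\theta_0$ form a compact subset of the null. Hence $\limsup\E_{P'}\psi_T\le\alpha$.

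If $\sign x_{t,j}\ne\sign W_t$, then $|x_{t,j}|\le|x_{t,j}-v_jW_t|\le Cy_t$. The martingale difference
\[
\sum_{i,j}u_i(n_{t,ij}-\phi_{ij}|x_{t,j}|)-\sign(W_t)\eta_{t+1}
\]
therefore has conditional variance at most $Cy_t$. Also $\sum_{i,j}u_i^2\phi_{ij}(1-\phi_{ij})|x_{t,j}|=\sigma^2|W_t|+O(y_t)$. By \eqref{LR} and Lemmas \ref{l:pass} and \ref{l:score}, under $P$,
\[
\log\mathcal L=\kappa S_T-\tfrac12\kappa^2\sigma^2Q+o_p(1)\Rightarrow\tfrac12h^2\tau_h-h=\log\frac{f_0(\tau_h)}{f_h(\tau_h)} .
\]
For $h>0$ this limit is increasing in $\tau_h$. Put $c_h=\exp\{h^2/(2z_*^2)-h\}$. Then
\[
\E_P\psi_T-c_h^{-1}\E_{P'}\psi_T\le\E_P(1-\mathcal L/c_h)_+\to\int_0^{z_*^{-2}}\big(f_h-c_h^{-1}f_0\big)=\pi_\alpha(h)-\alpha/c_h .
\]
The same formula holds for $h=0$, when the limit is zero. Thus $\limsup\E_P\psi_T\le\pi_\alpha(h)=\lim\E_P\psi_T^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:rec}]
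The innovations have full support, so the chain is irreducible. If $\rho<1$, the proof of Lemma \ref{l:stable} gives an invariant law. If $\rho=1$, Lemmas \ref{l:occ}--\ref{l:pass} give $\sum\E R_t^{-1}\asymp N$ and $\sum\E[R_t^{-1};R_t>r]\le CN/r$. For large fixed $r$, the expected number of visits to the finite set $\{R\le r\}$ before time $T$ is thus of exact order $T/\log T$. It is unbounded and $o(T)$, which proves null recurrence.
\end{proof}

\end{document}
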